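# Complexity of primal-dual path-following on a prescribed constraint matrix in linear and convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fix the constraint matrix and the Hessian of a convex quadratic program, let the right-hand side and the linear cost vary, and ask how fast the central path can be followed in the worst case. Let $k$ be the number of columns in the largest indecomposable block of the constraint matrix. For every such matrix and every diagonal Hessian, the largest constant barrier update that keeps the full-Newton step algorithm with the Darvay–Takács direction feasible has order exactly $1/\sqrt k$. For a general Hessian, this update lies between the orders $\Lambda^{-2}$ and $\Lambda^{-1}$, where $\Lambda$ is a scaling-invariant condition measure.

We then allow arbitrary directions and step lengths, provided that no complementarity product exceeds a fixed multiple of its initial value. For linear programs in which each column occurs with both signs and with upper bounds, halving the products takes $\Omega(k^{1/4})$ steps in the worst case for every matrix. It takes $\Theta(\sqrt k)$ steps for every matrix in general position and for the incidence matrix of every graph.

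**Subject Classification:** *90C20, 90C51, 90C60, 05B35.*

**Keywords:** *Convex quadratic programming, Full-Newton step, Iteration lower bound, Connected matroid, Minimum cost flow.*

## 1. Introduction

Full-Newton step interior-point methods (IPMs) multiply the barrier parameter by a constant $1-\vartheta$ and take one undamped Newton step. For $n$ variables, their analysis asks for $\vartheta$ of order $1/\sqrt n$, although much larger values often succeed in computation.

Many search directions have been designed for these methods. Darvay [7] obtained directions for linear optimization (LO) from an algebraic equivalent transformation (AET) of the centering equations, and Achache [2] treated convex quadratic programming (CQP). Darvay and Takács [8] found a second kind of transformation. Zaoui, Benterki and Khelladi [17] carried it over to CQP and proved convergence for $\vartheta=1/(12\sqrt n)$. In their experiments, however, $\vartheta=0.9$ works up to $n=1500$. This raises the question of which matrices permit a large update.

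The known lower bounds do not answer it, because they use specially constructed matrices. This is the case for the $\Omega(n^{1/3})$ bound of Todd and Ye [13], the redundant cubes of Deza et al. [9] and the tropical examples of Allamigeon et al. [3]. On the positive side, Vavasis and Ye [15] and Dadush et al. [6] bounded the iterations of layered least squares methods in terms of the matrix alone. Vladu [16] obtained $\tilde O(n^{1/3})$ adaptive steps for nonnegative quadratic minimization with an M-matrix Hessian. One might therefore hope that sparse, planar, well-conditioned or random constraint matrices also allow faster path-following.

We prove lower bounds that hold for each matrix separately, in the worst case over the right-hand side and the linear cost. Let $k$ be the size of the largest indecomposable block of the constraint matrix.

- For LO and for diagonal Hessians, the largest safe update of the algorithm of [8, 17] lies between $1/(16\sqrt k)$ and $7/\sqrt k$ (Theorem 4.1). A dimension-free update thus exists exactly when the problem splits into independent problems of bounded size.
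- For an arbitrary Hessian, it lies between $1/(16\Lambda^2)$ and $7/\Lambda$, where $\Lambda\ge\sqrt k$ is a condition measure. With logarithmically many linear systems per update, the order $1/\Lambda$ is reached up to a logarithm (Theorem 4.2).
- Suppose that each column occurs with both signs and with upper bounds. Then every method that keeps the complementarity products bounded needs $\Omega(k^{1/4})$ steps to halve them. For matrices in general position and for graphs, it needs $\Omega(\sqrt k)$ steps (Theorem 4.3).

In particular, for minimum cost flow on *any* 2-connected graph with two opposite arcs per edge, the short-step bound for one halving is tight among these methods. We count steps as segments of a polygonal path, as in [3, 4]. Methods that reweight the barrier, such as that of Lee and Sidford [10], are not covered.

Section 2 states the problem and the algorithm. Section 3 defines the condition measure and computes it for diagonal Hessians. Section 4 proves the complexity bounds, Section 5 gives two examples, and Section 6 concludes.

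## 2. The problem statement

Let $M\in\mathbb R^{m\times n}$ and let $G$ be symmetric positive semidefinite. We study

$$\min\{\tfrac12x^TGx+r^Tx:\ Mx=b,\ x\ge0\}.\tag{CQP}$$

Operations on vectors are componentwise, $e$ is the all-ones vector, and $e_p$ is a unit vector. A pair $(x,w)\ge0$ is *feasible* if $Mx=b$ and $M^T\lambda-Gx+w=r$ for some $\lambda$. It is *strictly feasible* if it is also positive, and *central* if moreover $xw=\eta e$ for some $\eta>0$.

Differences of feasible pairs lie in

$$L(M,G)=\{(f,g):\ Mf=0,\ g-Gf\in\operatorname{range}M^T\}.$$

This subspace has dimension $n$ and is *monotone*, meaning that $f^Tg\ge0$ on it. Every positive pair $(x,w)$ is feasible for suitable data, namely $b=Mx$ and $r=w-Gx$.

A Newton system at a positive pair has the form

$$(\Delta x,\Delta w)\in L(M,G),\qquad w\Delta x+x\Delta w=q.\tag{1}$$

The direction of [8, 17] is defined when $2v^2>e$, and is given by

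$$q=\eta\,v\,d_v,\qquad v=\sqrt{\frac{xw}{\eta}},\qquad d_v=\frac{v-v^3}{2v^2-e}.\tag{2}$$

> **Input:** $\vartheta\in(0,1)$, a central pair $(x,w)$ with $\eta=\eta^0$, and $0<\varepsilon<n\eta^0$.
>
> **while** $x^Tw\ge\varepsilon$ **do**
> - replace $\eta$ by $(1-\vartheta)\eta$;
> - solve (1) with the right-hand side (2);
> - replace $(x,w)$ by $(x+\Delta x,w+\Delta w)$.

**Figure 1.** The full-Newton step algorithm.

We call $\vartheta$ *admissible* for $(M,G)$ if all steps are defined and all iterates are strictly feasible, whatever $b$, $r$, $\varepsilon$ and the central starting pair are. Let $\vartheta^*(M,G)$ be the supremum of the admissible values.

We use standard facts on matroids, which can be found in [12]. A *circuit* is a minimal support of a nonzero vector of $\ker M$. A *cocircuit* is defined in the same way from $\operatorname{range}M^T$. Being equal or lying in a common circuit is an equivalence relation on the columns, and cocircuits give the same relation. Its classes are the *blocks* of $M$. Both $\ker M$ and $\operatorname{range}M^T$ are direct sums over the blocks, which can be found by Gaussian elimination. A matrix with one block is *connected*.

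Let $k(M)$ be the size of the largest block. Let $k(M,G)$ be the largest size obtained after merging the blocks of $i$ and $j$ whenever $G_{ij}\ne0$. For diagonal $G$, the two numbers agree.

## 3. New condition measure

Let $L\subset\mathbb R^n\times\mathbb R^n$ be monotone of dimension $n$. On $L$ we have

$$\|f+g\|_2^2\ge\|f\|_2^2+\|g\|_2^2\ge\|f-g\|_2^2.$$

Hence there is a unique matrix $C$, the *Cayley matrix* of $L$, such that

$$L=\{(f,g):\ f-g=C(f+g)\},\qquad\|C\|_2\le1.$$

If $L=W\times W^\perp$, then $C$ is the orthogonal reflection in $W$.

For a vector $\delta>0$, the *scaling* of $L$ is $L_\delta=\{(\delta f,g/\delta):(f,g)\in L\}$. Let $C$ be the Cayley matrix of $L(M,G)_\delta$ with $\delta=\sqrt{w/x}$. Then the solution of (1) is

$$\delta\,\Delta x=\frac{I+C}2\,\frac q{\sqrt{xw}},\qquad\frac{\Delta w}\delta=\frac{I-C}2\,\frac q{\sqrt{xw}}.\tag{3}$$

Let $\mathcal C(M,G)$ be the closure of the set of Cayley matrices of all scalings of $L(M,G)$. It is compact, and we define

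$$\Lambda=\Lambda(M,G)=\max\{\|C\|_\infty:\ C\in\mathcal C(M,G)\},$$

where $\|C\|_\infty$ is the largest absolute row sum.

To *delete* coordinate $j$ from $L$ is to impose $f_j=0$ and then drop the pair $(f_j,g_j)$. To *contract* it is to impose $g_j=0$ and drop the pair. A *reduction* of $L$ is the result of finitely many scalings, deletions and contractions. On $L(M,0)$, deletion and contraction are the usual matroid operations, and they produce $L(M',0)$ for a *minor* $M'$ of $M$.

The first lemma shows that reductions can be simulated without changing the matrices.

**Lemma 3.1:**

*(a) $\mathcal C(M,0)\subset\mathcal C(M,G)$.*

*(b) Let $C\in\mathcal C(M,G)$. Let $A_1$ and $A_2$ be the Cayley matrices obtained by deleting and by contracting coordinate $j$. Each of them, completed by a diagonal entry $\pm1$ in position $j$, belongs to $\mathcal C(M,G)$. Moreover, $C$ without row and column $j$ is a convex combination of $A_1$ and $A_2$.*

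*(c) The Cayley matrix of any reduction of $L(M,0)$, completed by diagonal entries $\pm1$, belongs to $\mathcal C(M,G)$.*

**Proof:** For $t>0$ we have $L(M,G)_{t\delta}=L(M,t^{-2}G)_\delta$. Letting $t\to\infty$ gives (a).

For (b), put $j$ last and write $C=\begin{pmatrix}A&y\\z^T&c\end{pmatrix}$. Scale coordinate $j$ alone by $\delta_j$, and let $t=(\delta_j^2-1)/(\delta_j^2+1)\in(-1,1)$. Substitution in $f-g=C(f+g)$ gives the new Cayley matrix

$$\frac1{1+tc}\begin{pmatrix}(1+tc)A-t\,yz^T&\sqrt{1-t^2}\,y\\\sqrt{1-t^2}\,z^T&t+c\end{pmatrix}.\tag{4}$$

This is continuous in $C$, so $\mathcal C(M,G)$ is invariant under scaling.

If $|c|=1$, then $\|C\|_2\le1$ forces $y=z=0$. In this case $A_1=A_2=A$ and there is nothing to prove. If $|c|<1$, eliminating $f_j+g_j$ by means of $f_j=0$ or $g_j=0$ gives

$$A_1=A-\frac{yz^T}{1+c},\qquad A_2=A+\frac{yz^T}{1-c}.$$

As $t\to1$ and $t\to-1$, the matrix (4) tends to $\operatorname{diag}(A_1,1)$ and $\operatorname{diag}(A_2,-1)$, respectively. Also $A=\frac{1+c}2A_1+\frac{1-c}2A_2$. This proves (b), and (c) follows by induction. ∎

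The next lemma lets one coordinate of a connected matrix balance all the others. It follows from known results on bounded regions of hyperplane arrangements [5, 14, 18]. For graphs, it is a case of the prescribed-energy theorem of Abrams and Kenyon [1]. We include a direct proof.

**Lemma 3.2:** *Let $M$ be connected with $k\ge2$ columns, let $W=\ker M$, and let $p$ be an index. There are $f\in W$ and $g\in W^\perp$ such that*

$$f_jg_j=1\quad(j\ne p),\qquad f_pg_p=-(k-1).$$

**Proof:** Let $C(\delta)$ be the reflection in $\delta W$. Its entries are rational functions of $\delta$.

Fix $j\ne p$ and a circuit containing $j$ and $p$. Delete all coordinates outside this circuit, and contract its members other than $j$ and $p$. The remaining kernel is a line spanned by a vector with two nonzero entries. The reflection in this line has a nonzero off-diagonal entry. By Lemma 3.1(c), the function $C_{jp}(\delta)$ is not identically zero.

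We can therefore choose one $\delta>0$ with $C_{jp}(\delta)\ne0$ for all $j\ne p$. The vectors

$$\bar f=\frac{(C(\delta)+I)e_p}{\delta}\in W,\qquad\bar g=\delta\,\big((C(\delta)-I)e_p\big)\in W^\perp$$

satisfy $\bar f_j\bar g_j>0$ for $j\ne p$. Consider the set

$$\{f\in W:\ f_p=\bar f_p,\ f_j\bar g_j>0\ \text{for }j\ne p\}.$$

It contains $\bar f$, and it is bounded because $\sum_{j\ne p}f_j\bar g_j=-\bar f_p\bar g_p$ on it. So $\sum_{j\ne p}\log|f_j|$ attains its maximum there.

At a maximizer $f$, the gradient lies in $W^\perp+\mathbb Re_p$. Hence some $g\in W^\perp$ has $g_j=1/f_j$ for all $j\ne p$. The last equality follows from $f^Tg=0$. ∎

We can now compare $\Lambda$ with the block sizes.

**Lemma 3.3:** *We have $\sqrt{k(M)}\le\Lambda\le\sqrt{k(M,G)}$. In particular, $\Lambda=\sqrt{k(M)}$ for diagonal $G$.*

**Proof:** Every $C\in\mathcal C(M,G)$ is block diagonal with blocks of order at most $k(M,G)$. Its rows have Euclidean norm at most one. This gives the upper bound.

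Let $k=k(M)$. If $k=1$, the matrices in $\mathcal C(M,0)$ are diagonal with entries $\pm1$, so $\Lambda\ge1$.

If $k\ge2$, delete the coordinates outside a largest block and apply Lemma 3.2. After a scaling, and a change of sign of both vectors if necessary,

$$f_j=g_j=\pm1\quad(j\ne p),\qquad f_p=1+\sqrt k,\qquad g_p=1-\sqrt k.$$

The reflection $C$ of this reduction satisfies $C(f-g)=f+g$. Here $f-g=2\sqrt k\,e_p$, and all entries of $f+g$ are $\pm2$. Since $C$ is symmetric, all $k$ entries of its row $p$ equal $\pm1/\sqrt k$. Lemma 3.1(c) gives $\Lambda\ge\sqrt k$. ∎

## 4. Convergence and complexity analysis

### 4.1 *Constant updates*

We first run the proximity argument of [8, 17] in two norms adapted to the matrices.

**Lemma 4.1:** *Every positive*

$$\vartheta\le\max\left\{\frac1{16\Lambda^2},\ \frac1{16\sqrt{k(M,G)}}\right\}$$

*is admissible. Along each step, all products $x_jw_j$ lie in $[\frac45\eta,\frac65\eta]$, where $\eta$ is the updated parameter.*

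**Proof:** Let $\|\cdot\|$ be either the maximum norm, with $\beta=\Lambda$, or the maximum of the Euclidean norms over the merged blocks, with $\beta=1$. In both cases

$$\|z\|_\infty\le\|z\|,\qquad\|yz\|\le\|y\|_\infty\|z\|,\qquad\|Cz\|\le\beta\|z\|\quad(C\in\mathcal C(M,G)).$$

Put $\tau=1/(16\beta^2)$. By hypothesis, $\vartheta\|e\|\le\tau$ for one of these norms, which we now fix. We show that $\|xw/\eta-e\|\le\tau$ is preserved by an iteration.

After the update, the number $\rho=\|v^2-e\|$ satisfies

$$\rho\le\frac{2\tau}{1-\vartheta}\le\frac{32}{15}\tau\le\frac2{15},\qquad\rho^2\le5\tau^2.$$

For $t\ge13/15$ we have $1/(2t-1)\le3/2$ and $t/(2t-1)^2\le2$. Thus the step is defined and $\|d_v\|^2\le2\rho^2$. By (3),

$$\left\|\frac{\Delta x\Delta w}\eta\right\|=\frac{\|d_v^2-(Cd_v)^2\|}4\le\beta^2\rho^2<\frac1{50}.$$

For $0\le\alpha\le1$, equations (1) and (2) give

$$\frac{(x+\alpha\Delta x)(w+\alpha\Delta w)}\eta-e=(1-\alpha)(v^2-e)+\alpha\frac{(v^2-e)^2}{2v^2-e}+\alpha^2\frac{\Delta x\Delta w}\eta.\tag{5}$$

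Each entry on the right has absolute value at most $\frac2{15}+\frac1{50}<\frac15$. This proves the bound on the products. No coordinate vanishes along the step, so the new pair is strictly feasible.

For $\alpha=1$, the norm of (5) is at most $(\frac32+\beta^2)\rho^2\le\frac{25}2\beta^2\tau^2\le\tau$. ∎

At a central pair, the right-hand side of (1) is a multiple of $e$. The following lemma shows that this single vector detects $\Lambda$.

**Lemma 4.2:** *Some $C\in\mathcal C(M,G)$ satisfies $\|Ce\|_\infty\ge(\Lambda-1)/2$.*

**Proof:** Choose $C$ and $i$ with $\sum_j|C_{ij}|=\Lambda$. Let $J_+$ consist of $i$ and the indices with $C_{ij}>0$. Let $J_-$ consist of $i$ and the indices with $C_{ij}<0$. Then

$$\sum_{j\in J_+}C_{ij}-\sum_{j\in J_-}C_{ij}=\Lambda-|C_{ii}|\ge\Lambda-1.$$

So $|\sum_{j\in J}C_{ij}|\ge(\Lambda-1)/2$ for $J=J_+$ or $J=J_-$.

Remove the coordinates outside $J$ one at a time. By the convex combination in Lemma 3.1(b), at each stage either deletion or contraction does not decrease this absolute value. In the final matrix, row $i$ vanishes outside $J$, so the sum equals $(Ce)_i$. ∎

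This restricts every direction whose right-hand side is a multiple of $e$ at central pairs, and hence every AET direction.

**Lemma 4.3:** *If $\gamma>4/(\Lambda+1)$, there are $b$, $r$ and a central pair with $xw=e$ at which the full step (1) with $q=-\gamma e$ has a negative coordinate.*

**Proof:** By Lemma 4.2 and continuity, some scaling $L(M,G)_\delta$ has a Cayley matrix with $\gamma(1+\|Ce\|_\infty)>2$. Choose $b$ and $r$ so that $(x,w)=(e/\delta,\delta)$ is feasible. By (3),

$$\frac{\Delta x}x=-\frac\gamma2(e+Ce),\qquad\frac{\Delta w}w=-\frac\gamma2(e-Ce).$$

One of these entries is less than $-1$. ∎

**Theorem 4.1:** *For every $M$ and every positive semidefinite $G$,*

$$\frac1{16\Lambda^2}\le\vartheta^*(M,G)\le\frac7\Lambda\le\frac7{\sqrt{k(M)}}.$$

*If $G$ is diagonal, possibly zero, and $k=k(M)$, then*

$$\frac1{16\sqrt k}\le\vartheta^*(M,G)\le\frac7{\sqrt k}.$$

*In this case the algorithm with $\vartheta=1/(16\sqrt k)$ stops within $\lceil16\sqrt k\log(2n\eta^0/\varepsilon)\rceil$ iterations. With any admissible $\vartheta$, it takes at least $\frac1{14}\sqrt k\log(n\eta^0/\varepsilon)$ iterations.*

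**Proof:** The lower bounds on $\vartheta^*$ and the upper bound on the iterations follow from Lemma 4.1.

At a central pair with $xw=e$, the first iteration has $q=-\gamma e$ with $\gamma=\vartheta/(1+\vartheta)$. If $\vartheta$ is admissible, Lemma 4.3 gives $\gamma\le4/(\Lambda+1)$, that is,

$$\vartheta\Lambda\le4+3\vartheta\le7.\tag{6}$$

Together with Lemma 3.3, this proves the upper bounds on $\vartheta^*$.

Finally, (5) and $\Delta x^T\Delta w\ge0$ show that the gap after a step is at least

$$\eta\sum_j\frac{v_j^4}{2v_j^2-1}\ge\max\{n\eta,\ \tfrac12x^Tw\}.$$

After $N$ iterations it is therefore at least $n\eta^0\max\{1-\vartheta,\frac12\}^N\ge n\eta^0\exp(-2\vartheta N)$. The last claim follows from $\vartheta\le7/\sqrt k$. ∎

Thus a family of pairs $(M,G)$ has a common admissible update if and only if $\Lambda$ is bounded on it. For diagonal Hessians, this means that the block sizes are bounded.

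For other Hessians, repeated solves allow an update within a logarithmic factor of $1/\Lambda$.

**Theorem 4.2:** *Let $N=\lceil\log_2(2n)\rceil$ and $\vartheta=1/(160N\Lambda)$. Let $(x,w)$ be strictly feasible with $\|xw/\eta-e\|_\infty\le\vartheta$. Then $\lceil\log_2(1/\vartheta)\rceil$ systems of the form (1) yield a strictly feasible pair that satisfies the same inequality for $\eta_+=(1-\vartheta)\eta$. Consequently, given $\Lambda$ and a central starting pair, a gap below $\varepsilon$ is reached with*

$$O\left(\Lambda\log^2(2n)\log\frac{2n\eta^0}\varepsilon\right)$$

*linear systems.*

**Proof:** Put $v=\sqrt{xw/\eta}$ and $t=\eta_+e/(xw)-e$, so that $\|t\|_\infty\le2\vartheta$. For complex $(y,z)$ with $\|(y,z)\|_\infty\le\frac12$, define $\Psi(y,z)=(y',z')$ by

$$(xy',wz')\in L(M,G),\qquad(e+z/2)\,y'+(e+y/2)\,z'=t,\tag{7}$$

where $L(M,G)$ is complexified. A fixed point satisfies $xw(e+y)(e+z)=\eta_+e$.

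Let $E^2=\|vy'\|_2^2+\|vz'\|_2^2$. Monotonicity and (7) give

$$E\le\|v(y'+z')\|_2\le\|vt\|_2+E/2.$$

Hence (7) is nonsingular, $\Psi$ is holomorphic, and $\|\Psi\|_\infty\le5\vartheta\sqrt n$.

For real $(y,z)$, system (7) is the system (1) at the pair $(x(e+y/2),\,w(e+z/2))$ with $q=xwt$. The entries of $e+y/2$ and $e+z/2$ lie in $[\frac34,\frac54]$. So (3) gives

$$\|\Psi\|_\infty\le\sqrt{\tfrac53}\cdot\tfrac43\cdot\frac{\max v}{\min v}\cdot2\vartheta\Lambda\le5\vartheta\Lambda.$$

In particular, $\Psi$ maps the real cube $Q=[-\frac14,\frac14]^{2n}$ into itself.

Take $a\in Q$ and a real vector $d$ with $\|d\|_\infty\le1$. Let $F(\sigma)$ be a coordinate of $\Psi(a+\sigma d/4)$, for $|\sigma|\le1$. By Cauchy's estimates, its Taylor polynomial of degree $N$ differs from it on $[-\frac12,\frac12]$ by at most $5\vartheta\sqrt n\,2^{-N}\le5\vartheta$. This polynomial is therefore bounded there by $10\vartheta\Lambda$. Bernstein's inequality at the midpoint of the interval gives $|F'(0)|\le20N\vartheta\Lambda$.

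It follows that $\Psi$ has Lipschitz constant at most $80N\vartheta\Lambda=\frac12$ on $Q$. After $J$ iterations of $\Psi$ from zero, the point $(y,z)$ is within $2^{-J}/4$ of the fixed point. The pair $(x(e+y),w(e+z))$ is then strictly feasible, and its products differ from $\eta_+$ by at most $2^{-J}\eta_+$. Take $J=\lceil\log_2(1/\vartheta)\rceil$. Since $\Lambda\le\sqrt n$, we have $J=O(\log(2n))$. ∎

### 4.2 *Adaptive steps*

We now allow any directions and step lengths. Fix $B\ge2$. A *$B$-path* is a polygonal line of feasible pairs that starts at the central pair with $xw=e$, satisfies $xw\le Be$ throughout, and ends at a pair with $xw\le e/2$.

We use each column of $M$ with both signs and with upper bounds. The constraints are

$$M(x^1-x^2)=b,\qquad x^1+x^3=u^1,\qquad x^2+x^4=u^2,\qquad x^1,\dots,x^4\ge0.\tag{8}$$

Let $\widehat M$ be the matrix of (8), so that $k(\widehat M)\le4k(M)$. If $M$ is the signed incidence matrix of a graph, then (8) describes flows with two opposite capacitated arcs per edge. In that case $k(M)$ is the number of edges in the largest block of the graph.

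A $B$-path *of a subspace* $L$ means a $B$-path that starts at $(e,e)$ and lies in the nonnegative part of $(e,e)+L$. The next lemma allows us to work with reductions.

**Lemma 4.4:** *Suppose that a reduction of $L(\widehat M,0)$ has no $B$-path with at most $s$ segments. Then, for every positive semidefinite Hessian $G$, some strictly feasible problem with matrices $(\widehat M,G)$ has no such path either.*

**Proof:** Let $\mathcal S$ be the set of Cayley matrices of order $4n$ whose subspace has a $B$-path with at most $s$ segments. On such a path $(x-e)^T(w-e)\ge0$, so $e^Tx+e^Tw\le4n(1+B)$. The vertices are thus uniformly bounded, and passing to convergent subsequences shows that $\mathcal S$ is closed.

Scaling preserves the products $xw$. So the $B$-paths of the problem with central pair $(e/\delta,\delta)$ correspond to those of $L(\widehat M,G)_\delta$.

If every problem had a path with at most $s$ segments, we would get $\mathcal C(\widehat M,G)\subset\mathcal S$. By Lemma 3.1(c), dropping coordinates would then give such a path for the reduction, a contradiction. ∎

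Columns are *parallel* if they are nonzero multiples of one nonzero vector. They are *in series* if they are parallel in the dual matroid. In the following construction, $h$ columns act as a single barrier term of weight $h$, which forces $s$ other variables to switch one after another.

**Lemma 4.5:** *Suppose that a connected minor of $M$ consists of $s\ge1$ columns that are parallel or in series, together with $h\ge144Bs^2$ other columns. Then some reduction of $L(\widehat M,0)$ has no $B$-path with at most $s$ segments.*

**Proof:** The elements $(f,g)$ of $L(\widehat M,0)$ are described by

$$f^3=-f^1,\quad f^4=-f^2,\quad\phi:=f^1-f^2\in\ker M,\quad\psi:=g^1-g^3=g^4-g^2\in\operatorname{range}M^T.$$

The four coordinates that belong to column $j$ can be treated in any of the following ways.

| | Operation | Result |
|---|---|---|
| (i) | delete all four | the condition $\phi_j=0$ |
| (ii) | contract all four | the condition $\psi_j=0$ |
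| (iii) | delete 2, 4 and contract 3 | one pair $(\phi_j,\psi_j)$ |
| (iv) | delete 1, 3 and contract 4 | one pair $(-\phi_j,-\psi_j)$ |
| (v) | delete 2, 4 | two pairs, with $f_j^1=-f_j^3=\phi_j$ and $g_j^1-g_j^3=\psi_j$ |
| (vi) | contract 3, 4 | two pairs, with $g_j^1=-g_j^2=\psi_j$ and $f_j^1-f_j^2=\phi_j$ |

We pass to the given minor by (i) and (ii). Exchanging $x$ with $w$ exchanges parallel with series and (v) with (vi), and it preserves $B$-paths. So we may assume that the $s$ columns are nonzero multiples of one vector.

This vector and the other $h$ columns form a connected matrix. Let $W\subset\mathbb R^h\times\mathbb R$ be its kernel. By Lemma 3.2, after multiplying its columns by nonzero numbers,

$$(e,1)\in W,\qquad(e,-h)\in W^\perp.$$

Apply (iii) or (iv) to each of the $h$ columns, according to the sign of its multiplier, and apply (v) to the $s$ parallel columns. A scaling absorbs the absolute values of all multipliers. The sign of a parallel column is absorbed by exchanging its two coordinates in (v).

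The resulting reduction is the direction space of the affine system

$$\begin{gathered}(x,\xi)\in W,\qquad(w,-\zeta)\in W^\perp,\qquad\xi=1+\sum_{j=1}^s(y_j-y_j^0),\\y_j+\bar y_j=u,\qquad z_j-\bar z_j=c_j-\zeta\qquad(1\le j\le s).\end{gathered}\tag{9}$$

Its complementary pairs are $(x_i,w_i)$, $(y_j,z_j)$ and $(\bar y_j,\bar z_j)$. The numbers $\xi$ and $\zeta=e^Tw$ are auxiliary. We choose

$$u=\frac1{4s},\qquad\omega=\frac h{6s},\qquad c_j=h-(2j-1)\omega,$$

so that $\omega u\ge6B$. We let $y_j^0\in(0,u)$ be the solution of $1/y-1/(u-y)=c_j-h$.

Then (9) has a solution with $x=w=e$, $\xi=1$, $\zeta=h$, $y=y^0$ and all products equal to one. A further scaling moves this solution to $(e,e)$. It therefore suffices to study the $B$-paths of (9) that start there.

On such a path $\xi\ge1-su=\frac34$, and orthogonality gives $x^Tw=\xi\zeta$. At the end $x^Tw\le h/2$, so $\zeta\le2h/3$. Hence $\zeta$ takes each of the $s+1$ values $h-2j\omega$, for $0\le j\le s$.

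Suppose that one segment meets two of these values. It then meets two consecutive ones, say $c_j+\omega$ and $c_j-\omega$. At the first point $\bar z_j\ge\omega$. At the second point $z_j\ge\omega$, so $y_j\le B/\omega\le u/6$ and $\bar y_j\ge5u/6$. Halfway between the two points,

$$\bar y_j\bar z_j\ge\frac{5u}{12}\cdot\frac\omega2\ge\frac54B,$$

which is impossible. So the path has at least $s+1$ segments. ∎

For graphs, such a minor can be found while keeping a constant fraction of the edges. Here *2-connected* means connected, loopless, without a cut vertex and with at least two edges. Parallel edges are allowed. The circuits of the incidence matrix are the cycles, and its cocircuits are the bonds, that is, the minimal cuts.

**Lemma 4.6:** *Let $\Gamma$ be a 2-connected graph with $k$ edges that has a cycle or a bond with $\ell\ge9$ edges. Then $\Gamma$ has a 2-connected minor with at least $k/4$ edges, of which at least $\lfloor\ell/9\rfloor$ are all parallel or all in series.*

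**Proof:** Suppose first that $Z$ is a cycle with $\ell$ edges. By Menger's theorem, each edge outside $Z$ lies on a path that meets $Z$ exactly in its two distinct ends. Fix one such path for each of these edges.

Choose four edge-disjoint arcs of $Z$ with $\lfloor\ell/4\rfloor$ edges each. A fixed path meets the interiors of at most two arcs. So the interior of some arc is avoided by the paths of at least half of the edges outside $Z$. The union of $Z$ and these paths is 2-connected and has at least $k/2$ edges. The inner vertices of the arc have degree two in this union, so the edges of the arc are in series.

For bonds we use the following claim.

*Let $U$ and $A$ be disjoint connected vertex sets of a 2-connected graph $\Gamma$, and let $F$ be a set of at least three edges between them. There is a connected set $A'\subset A$ that meets at least $|F|/3$ edges of $F$, such that at least half of all edges have an end in the component $K$ of $\Gamma-A'$ containing $U$.*

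To prove it, let $T$ be a minimal tree in $\Gamma[A]$ that contains the ends of $F$ in $A$. Weight each vertex by the number of edges of $F$ ending there. Every leaf has positive weight.

Choose a weighted centroid $o$, so that each component of $T-o$ has weight at most $|F|/2$. Divide these components into two groups, each of weight at most $2|F|/3$. Adding $o$ to each group gives connected sets $A_1$ and $A_2$, each of weight at least $|F|/3$.

Let $K_i$ be the component of $\Gamma-A_i$ containing $U$. Each component of $T-o$ contains a leaf of $T$, so it is adjacent to $U$. Therefore

$$A_2\setminus\{o\}\subset K_1,\qquad A_1\setminus\{o\}\subset K_2.$$

Every vertex other than $o$ is joined to $U$ by a path in $\Gamma-o$. Following this path until it first meets $U\cup A_1\cup A_2$ shows that the vertex lies in $K_1\cup K_2$. Thus every edge has an end in $K_1\cup K_2$, and one of $A_1,A_2$ proves the claim.

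Now contract $A'$ to a vertex $a$, and keep only the edges with an end in $K$. The resulting minor on $K\cup\{a\}$ is 2-connected. Indeed, removing $a$ leaves the connected set $K$. After removing a vertex of $K$, all other vertices still reach $a$, because $\Gamma$ has no cut vertex.

Apply this operation with $F$ equal to the bond and with $U,A$ its two sides. Apply it again to the resulting minor, with $U=\{a\}$, $A=K$ and the edges of $F$ incident with $a$. At least $k/4$ edges remain, and at least $\ell/9$ of them join the two contracted vertices. ∎

We also need a theorem of Lemos and Oxley [11]: *a connected matroid with $k\ge2$ elements, whose largest circuit and largest cocircuit have sizes $c$ and $c^*$, satisfies $k\le cc^*/2$.*

**Theorem 4.3:** *Let $B\ge2$, let $M$ be any matrix and let $k=k(M)$. Fix a positive semidefinite Hessian for the variables of (8). Let $\nu$ be the least integer such that every strictly feasible problem with this Hessian and constraints of the form (8) has a $B$-path with at most $\nu$ segments.*

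*(a) For every $M$, we have $\nu\ge k^{1/4}/(13\sqrt B)$.*

*(b) If $M$ is the signed incidence matrix of a graph, or if $1\le m<n$ and every $m$ columns of $M$ are independent, then $\nu\ge\sqrt k/(25\sqrt B)$.*

*(c) If the Hessian is diagonal, possibly zero, then $\nu\le\lceil32\sqrt k\rceil$.*

**Proof:** Let $\ell$ be the largest size of a circuit or cocircuit of $M$. Deleting the complement of a circuit leaves columns in series. Contracting the complement of a cocircuit leaves parallel columns. Both minors are connected.

Put $s=\lfloor\sqrt{\ell/(145B)}\rfloor$. If $s\ge1$, then $h=\ell-s\ge144Bs^2$, and Lemmas 4.4 and 4.5 give $\nu\ge s+1$. This inequality is trivial for $s=0$. Hence

$$\nu\ge\sqrt{\ell/(145B)}.\tag{10}$$

The theorem of Lemos and Oxley gives $\ell\ge\sqrt k$, which is also true for $k=1$. This proves (a).

If every $m$ columns are independent, then $k=n$ and $\ell=\max\{m+1,n-m+1\}\ge n/2$. In this case (b) follows from (10).

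For a graph, put $s=\lfloor\sqrt k/(25\sqrt B)\rfloor$. We may assume that $s\ge1$. The largest block then has a cycle or a bond with at least $\sqrt{2k}\ge9s$ edges. Lemma 4.6 gives a connected minor with $s$ edges that are parallel or in series, and with $h\ge k/4-s\ge144Bs^2$ other edges. Lemmas 4.4 and 4.5 give $\nu\ge s+1$, which completes (b).

For (c), run the algorithm from $\eta^0=1$ with $\vartheta=1/(32\sqrt k)$. Lemma 4.1 applies because $k(\widehat M)\le4k$. All products stay at most $\frac65$. After $\lceil32\sqrt k\rceil$ steps, they are at most $\frac65\exp(-1)<\frac12$. ∎

## 5. Examples

### 5.1 *Example with fixed size*

**Example 5.1:** Let $n=16$, $M=(1,\dots,1)$, $G=0$, $b=20$ and

$$x^0=(1,\dots,1,5)^T,\qquad r=w^0=(1,\dots,1,\tfrac15)^T.$$

This pair is central with $\eta^0=1$. For $q=-\gamma e$, system (1) gives $\Delta w=-\frac\gamma2e$. With $\vartheta=0.9$ we have $\gamma=9/19$, and the first step produces $w_{16}=\frac15-\frac9{38}=-\frac7{190}$.

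**Comment 1:** The same failure occurs for all sufficiently large blocks. By (6) and Lemma 3.3, the value $\vartheta=0.9$ is inadmissible for every matrix with a block of at least 56 columns, whatever the Hessian is.

### 5.2 *Example with variable size*

**Example 5.2:** The large test problems of [17] have $M=(I\ \ I)$ and $G=I$. Here $k(M)=2$ for every $n$. By Theorem 4.1, the update $1/(16\sqrt2)$ gives $O(\log(2n\eta^0/\varepsilon))$ iterations from any central pair, for all $b$ and $r$.

**Comment 2:** These problems belong to the class for which a dimension-free update exists. Their small iteration counts therefore do not indicate that a large constant update is safe on coupled problems.

## 6. Conclusion

For LO and for CQP with a diagonal Hessian, we determined the largest safe barrier update of the full-Newton step algorithm for every constraint matrix, up to an absolute constant. Its order depends only on the size of the largest block. For general Hessians, the measure $\Lambda$ decides whether a dimension-free update exists. For problems of the form (8) with a diagonal Hessian, on any graph or any matrix in general position, no choice of steps that keeps the products bounded improves the order of the short-step bound for one halving.

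The lower bounds concern worst-case data, which we obtain by a limiting argument and whose size we do not estimate. Two gaps remain. For nondiagonal Hessians, the order of $\vartheta^*$ is located only between $\Lambda^{-2}$ and $\Lambda^{-1}$. For arbitrary matrices, we do not know whether the exponent $1/4$ in Theorem 4.3(a) can be raised to $1/2$. An extension of Lemma 4.6 to all real matrices would suffice.
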